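\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{claim}[lemma]{Claim}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gate}{gate}
\DeclareMathOperator{\vcd}{VC-dim}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\sq}{\mathbin{\square}}

\title{Cells of partial cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We call the gated hull of a convex antipodal subgraph of a finite partial
cube a \emph{cell}. We prove that every set shattered by a partial cube is
shattered by one of its cells. Hence the VC-dimension of a partial cube
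other than a tree is attained on the gated hull of a single isometric
cycle. The case of VC-dimension 2 settles a conjecture of Chepoi, Knauer,
and Philibert. More generally, a cell that is a partial cube minor of $G$
is already a partial cube minor of a cell of $G$. We also show that the
poset of cells of every partial cube is contractible, that parallel cells
are joined by geodesic galleries, and that every cell is the gated hull of
the tope graph of an oriented matroid. In this way several basic properties
of complexes of oriented matroids extend to all finite partial cubes.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A family of subsets of a finite set $U$ \emph{shatters} $Y\subseteq U$ if
its traces on $Y$ are all the subsets of $Y$. The largest size of such a
set $Y$ is the \emph{VC-dimension} of the family. In general the sets that
take part in a shattering can be scattered all over the hypercube. It is
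natural to hope for more order when the family induces a \emph{partial
cube}, that is, an isometric subgraph of the hypercube.

For several classes of partial cubes this hope is justified by a cell
structure. In an ample partial cube, every shattered set is shattered by a
subcube. The tope graph of a complex of oriented matroids (COM) is covered
by gated faces, which are tope graphs of oriented matroids (OMs) and form a
contractible complex \cite{BCK,KM}. Here every shattered set is shattered
by a face. This follows from a lemma of Knauer and Marc on expansions
\cite[Lemma 6.2]{KM}, see \cite[Lemma 42]{CKP}. Outside the class of COMs,
Chepoi, Knauer, and Philibert \cite{CKP} treated the \emph{two-dimensional}
partial cubes, those of VC-dimension at most 2. They built a contractible
complex from gated cycles and gated full subdivisions of complete graphs.
They also proved that in these graphs the gated hull of an isometric cycle
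is a full subdivision or a disk (the region graph of a pseudoline
arrangement), and they conjectured that this property forces VC-dimension
at most 2 \cite[Conjecture 46]{CKP}.

For unrestricted partial cubes, the results of this kind that we know of
concern only cycles. Every shattered pair occurs on an isometric cycle
\cite{KlMu}, and filling the convex cycles yields a simply connected
complex \cite[Lemma 13]{CKM}. This suggests the following question, which
seems not to have been raised. \emph{Does every partial cube have canonical
cells that carry its VC-dimension and fit together into a contractible
complex, and that reduce to the cells above in the known cases?}

In this paper, we give a positive answer. The faces of a COM are its
antipodal subgraphs, and COMs are exactly the partial cubes in which all
antipodal subgraphs are gated \cite{KM}. In an arbitrary partial cube we
define the \emph{cells} to be the gated hulls of the antipodal subgraphs.
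Our main result, Theorem \ref{thm:lift}, says that every cell of a partial
cube minor of $G$ lies in the image of a cell of $G$. It implies that
\[
\vcd(G)=\max\{\vcd(H): H \text{ is a cell of } G\}
\]
for every finite partial cube $G$, and the conjecture of \cite{CKP} follows
(Theorem \ref{thm:2d}). It also shows that cells behave towards partial
cube minors as blocks do towards 2-connected graph minors (Corollary
\ref{cor:minor}). Taking gated hulls is necessary: the VC-dimension can be
exponentially larger than that of every antipodal subgraph (Proposition
\ref{prop:gap}).

From Theorem \ref{thm:lift} we derive that parallel cells are connected by
geodesic galleries (Corollary \ref{cor:gallery}), that every cell is the
gated hull of an OM (Theorem \ref{thm:om}), and that the poset of cells is
contractible (Theorem \ref{thm:contr}). As applications we obtain a sample
compression scheme whose size is the largest isometric dimension of a cell,
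an invariant cell for every automorphism, and an inclusion--exclusion
formula for the gap in the sandwich lemma. We do not classify the cells of
VC-dimension 3 or more, and a partial cube may well consist of a single
maximal cell.

\section{Preliminaries}

\subsection{Partial cubes and their minors}
All graphs are finite and nonempty, and induced subgraphs are identified
with their vertex sets. We refer to \cite[Section 2]{CKP} for the standard
facts in this subsection. We view a partial cube $G$ as an isometric
subgraph of the cube $\{+,-\}^U$ on which no coordinate is constant. The
elements of $U$ are then the $\Theta$-classes of $G$, and we simply call
them \emph{classes}. For $x\in\{+,-\}^U$ and $e\in U$, the vector $x^e$ is
obtained from $x$ by changing the sign at $e$. The \emph{halfspaces} of $e$
are $G^+_e=\{x\in G: x_e=+\}$ and $G^-_e=\{x\in G: x_e=-\}$.

For $H\subseteq G$, let $\Theta(H)$ be the set of classes that are not
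constant on $H$, and let $Q(H)$ be the smallest subcube containing $H$. We
say that $H$ is \emph{crossed by} $Z\subseteq U$ if $Z\subseteq\Theta(H)$.
The \emph{convex} subgraphs of $G$ are its nonempty intersections with
subcubes. Thus a convex subgraph $H$ is a partial cube, it equals
$G\cap Q(H)$, and it has fewer classes than $G$ unless $H=G$.

For $Z\subseteq U$, we write $x|_Z$ and $H|_Z$ for the projections to
$\{+,-\}^Z$. The \emph{contraction} $G|_Z$ is a partial cube with set of
classes $Z$. We abbreviate the projection to $U\setminus\{e\}$ by $\pi_e$.
The set $Z$ is shattered by $G$ if $G|_Z=\{+,-\}^Z$. A \emph{partial cube
minor} (\emph{pc-minor}) of $G$ is a graph $K|_Z$, where $K$ is a convex
subgraph of $G$ and $Z\subseteq\Theta(K)$.

An \emph{antipodal subgraph} of $G$ is a convex subgraph $B$ that is
invariant under the antipodal map of $Q(B)$. In particular, vertices and
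edges are antipodal subgraphs. Clearly, contractions of an antipodal
partial cube are antipodal.

\subsection{Gated subgraphs}
A subgraph $H$ is \emph{gated} if every $x\in G$ has a \emph{gate} in $H$,
that is, a vertex of $H$ which, for each $y\in H$, lies on a shortest
$(x,y)$-path. Gated subgraphs are convex, and their nonempty intersections
are gated. So every nonempty $S\subseteq G$ lies in a smallest gated
subgraph, its \emph{gated hull} $\gate_G(S)$.

Let $H\circ x$ be the vertex of $Q(H)$ that agrees with $x$ on $\Theta(H)$,
and let $H\circ S=\{H\circ x: x\in S\}$. This is the composition of sign
vectors, which was used for gated subgraphs in \cite{KM}. The next lemma
collects known properties (see \cite{CKM,KM}) in the form in which we need
them.

\begin{lemma}\label{lem:gated}
A convex subgraph $H$ of $G$ is gated if and only if $H\circ x\in G$ for
all $x\in G$. Moreover, if $H$ and $H'$ are gated, $K$ is convex, and
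$Z\subseteq U$, then:
\begin{itemize}
\item[(i)] $H|_Z$ is gated in $G|_Z$ and has classes $Z\cap\Theta(H)$; in
particular, $H|_Z=G|_Z$ if and only if $H$ is crossed by $Z$;
\item[(ii)] if $H\cap K\neq\varnothing$, then $H\cap K$ is gated in $K$ and
has classes $\Theta(H)\cap\Theta(K)$;
\item[(iii)] $H\circ H'\subseteq H$ is gated in $G$ and has classes
$\Theta(H)\cap\Theta(H')$;
\item[(iv)] every gated subgraph of $H$ is gated in $G$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x'$ be a gate of $x$ in $H$. For $e\in\Theta(H)$ there is $y\in H$
with $y_e=x_e$. Since $x'$ is on a shortest $(x,y)$-path, $x'_e=x_e$. Hence
$x'=H\circ x$. Conversely, let $Q$ be any subcube such that the nearest
point projection onto $Q$ maps $G$ into $G$. Then the image of $G$ is
$G\cap Q$, this image is gated, and its classes are the directions of $Q$.

For (i), apply this criterion to $G|_Z$ and $Q(H)|_Z$. For (ii), apply it
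to $K$ and $Q(H)\cap Q(K)$. For (iii) and (iv), note that the composition
of the projections onto two subcubes is the projection onto a subcube whose
directions are their common directions.
\end{proof}

Two gated subgraphs are \emph{parallel} if they have the same set $Z$ of
classes. They are then translates of each other, both isomorphic to $G|_Z$,
and each is determined by its position in $\{+,-\}^{U\setminus Z}$.
Distance and betweenness of parallel subgraphs refer to these positions. If
$P$ and $H$ are gated and $\Theta(P)\subseteq\Theta(H)$, then $H$ contains
the subgraph $H\circ P$, which is parallel to $P$.

\subsection{Cells}
A \emph{cell of} $G$ is a subgraph $\gate_G(B)$, where $B$ is an antipodal
subgraph of $G$. A partial cube \emph{is a cell} if it is a cell of itself.
By Lemma \ref{lem:gated}(ii),
\begin{equation}\label{eq:hull}
\gate_K(B)\subseteq\gate_G(B)\quad
\text{whenever $B\subseteq K$ and $K$ is convex in $G$.}
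\end{equation}
If $K$ is gated, then equality holds by Lemma \ref{lem:gated}(iv). So the
cells of a gated subgraph $K$ are the cells of $G$ contained in $K$. In
particular, whether a gated subgraph is a cell of $G$ depends only on its
isomorphism type, and a gated subgraph parallel to a cell is a cell.

\begin{lemma}\label{lem:cells}
Let $P$ be a cell. Then the Cartesian product $P\sq K_2$ is a cell. If $P$
is neither a vertex nor an edge, then $P$ is the gated hull of an isometric
cycle.
\end{lemma}

\begin{proof}
Let $P=\gate_P(B)$ with $B$ antipodal. Then $B\sq K_2$ is an antipodal
subgraph of $P\sq K_2$, and by \eqref{eq:hull} its gated hull contains both
copies of $P$. Since vertices and edges are gated, in the second assertion
$B$ has $k\ge 2$ classes. A shortest path between two antipodes of $B$,
followed by its antipodal image, is a closed walk of length $2k$ in which
any $k$ consecutive edges lie in different classes. This is an isometric
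cycle, and its convex hull is $B$.
\end{proof}

\section{Cells and partial cube minors}

This section is devoted to the proof of our main result.

\begin{theorem}\label{thm:lift}
Let $K|_Z$ be a pc-minor of a partial cube $G$. For every cell $P$ of
$K|_Z$ there is a cell $H$ of $G$ such that $P\subseteq (H\cap K)|_Z$.
\end{theorem}

\subsection{Expansions of antipodal partial cubes}
Everything rests on the following special case. For COMs it is
\cite[Lemma 6.2]{KM}, and the idea of studying a smallest counterexample
through its contractions is borrowed from that paper.

\begin{proposition}\label{prop:key}
Let $e$ be a class of a partial cube $G$. If $\pi_e(G)$ is antipodal, then
some cell of $G$ is crossed by $U\setminus\{e\}$.
\end{proposition}

\begin{proof}
We use induction on $|U|$. The induction hypothesis will also be applied
through the next claim, which is valid for any partial cube $G$.

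\begin{claim}\label{cl:lift}
Let $f\in U$ and let $B$ be an antipodal subgraph of $G'=\pi_f(G)$. If the
proposition holds for partial cubes with at most $|\Theta(B)|+1$ classes,
then $G$ has a cell $H$ with $\gate_{G'}(B)\subseteq\pi_f(H)$.
\end{claim}

\begin{proof}
The preimage $K$ of $B$ in $G$ is convex, $\pi_f(K)=B$, and
$\Theta(K)\subseteq\Theta(B)\cup\{f\}$. There is an antipodal subgraph
$B_1$ of $K$ such that $\gate_K(B_1)$ is crossed by $\Theta(B)$. Indeed, if
$f\notin\Theta(K)$ we can take $B_1=K$, and otherwise we apply the
proposition to $K$ and $f$. Let $H=\gate_G(B_1)$. By Lemma
\ref{lem:gated}(i) and \eqref{eq:hull}, we have
$B=\pi_f(\gate_K(B_1))\subseteq\pi_f(H)$. Since $\pi_f(H)$ is gated in
$G'$, it contains $\gate_{G'}(B)$.
\end{proof}

Put $A=\pi_e(G)$ and assume, for a contradiction, that
\begin{equation}\label{eq:no}
\text{no cell of $G$ is crossed by $U\setminus\{e\}$.}
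\end{equation}
Then $G$ is not a cell, and in particular $G$ is not antipodal. Moreover,
\begin{equation}\label{eq:notfull}
\pi_e(G^+_e)\neq A\quad\text{and}\quad\pi_e(G^-_e)\neq A,
\end{equation}
because otherwise a halfspace of $e$ would be an antipodal subgraph crossed
by $U\setminus\{e\}$.

\begin{claim}\label{cl:split}
Let $f$ be a class such that $\pi_f(G)$ is not antipodal, and let
$F=G|_{U\setminus\{e,f\}}$. Write vectors as triples $(y,x_e,x_f)$. Then
there is a sign $s$ such that $G$ contains $(y,s,+)$ and $(y,-s,-)$ for all
$y\in F$.
\end{claim}

\begin{proof}
Note that $f\ne e$ and that $F=\pi_f(A)$ is antipodal. We first show that
$A=F\sq K_2$. By induction, $\pi_f(G)$ has an antipodal subgraph $B$ whose
gated hull is crossed by $U\setminus\{e,f\}$. As $\pi_f(G)$ is not
antipodal, $B$ is a proper subgraph of it, so $|\Theta(B)|+1<|U|$. By Claim
\ref{cl:lift}, $G$ has a cell $H$ crossed by $U\setminus\{e,f\}$, and
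$f\notin\Theta(H)$ by \eqref{eq:no}. Thus $\pi_e(H)$ is a gated subgraph of
$A$ with classes $U\setminus\{e,f\}$, that is, a gated halfspace of $f$.
Therefore $x^f\in A$ for all $x$ in the other halfspace of $A$. Since $A$
is antipodal, the same holds for all $x\in A$, as required.

Let $K^+=\pi_f(G^+_f)$ and $K^-=\pi_f(G^-_f)$. These partial cubes are
isomorphic to the halfspaces of $f$, and we have just seen that
$\pi_e(K^+)=\pi_e(K^-)=F$. Call the two sets $F\times\{+\}$ and
$F\times\{-\}$ \emph{layers}. We assert that each of $K^+$ and $K^-$
contains a layer.

Suppose, say, that $K^+$ contains no layer. Then $e\in\Theta(K^+)$, and by
induction $K^+$ has a cell crossed by $U\setminus\{e,f\}$. This cell
projects onto $F$ by Lemma \ref{lem:gated}(i), and it is not a layer. So it
is also crossed by $e$, and hence it equals $K^+$. Thus $K^+$ is a cell. By
\eqref{eq:hull}, some cell of $G$ contains $G^+_f$. By \eqref{eq:no}, that
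cell is not crossed by $f$, so it equals $G^+_f$. Consequently $G^+_f$ is
gated, which means that $K^-\subseteq K^+$. But then $K^-$ contains no
layer either, and the same argument gives $K^+\subseteq K^-$. Hence
$G=K^+\sq K_2$, which is a cell by Lemma \ref{lem:cells}. This contradicts
\eqref{eq:no} and proves the assertion.

Finally, $K^+$ and $K^-$ cannot contain the same layer, by
\eqref{eq:notfull}. The claim follows.
\end{proof}

Since $G$ is not antipodal, there is a vector $z\notin G$ with $-z\in G$.

\begin{claim}\label{cl:isolated}
$z^f\in G$ for every $f\in U$.
\end{claim}

\begin{proof}
If $\pi_f(G)$ is antipodal, then it contains $-\pi_f(-z)=\pi_f(z)$. As
$z\notin G$, this gives $z^f\in G$. In particular, $z^e\in G$. If
$\pi_f(G)$ is not antipodal, write $z=(y,z_e,z_f)$ as in Claim
\ref{cl:split}. We have $y\in F$ because $z^e\in G$. Since $z\notin G$, the
pair $(z_e,z_f)$ is $(s,-)$ or $(-s,+)$. In both cases Claim \ref{cl:split}
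yields $z^f\in G$.
\end{proof}

By \eqref{eq:notfull}, $G$ misses a vector of $\{+,-\}^U$ on each side of
$e$. So we can choose a vector $z'\notin G$, different from $z$, as close
to $z$ as possible. Let $Q$ be the subcube spanned by $z$ and $z'$. By
Claim \ref{cl:isolated} its dimension is at least 2, and by the choice of
$z'$ we have $G\cap Q=Q\setminus\{z,z'\}$. This is an antipodal subgraph
spanning $Q$. Let $H$ be its gated hull, so that $z\in Q\subseteq Q(H)$. If
some class $f$ were not in $\Theta(H)$, then the gate of the vertex $z^f$
in $H$ would be $H\circ z^f=z$, which is not in $G$. Hence the cell $H$ is
crossed by $U$, contrary to \eqref{eq:no}.
\end{proof}

\subsection{Lifting cells}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
By Proposition \ref{prop:key}, the hypothesis of Claim \ref{cl:lift} always
holds. Restoring the classes of $\Theta(K)\setminus Z$ one at a time, we
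obtain a cell $H_0$ of $K$ with $P\subseteq H_0|_Z$. By \eqref{eq:hull},
$H_0$ is contained in a cell $H$ of $G$.
\end{proof}

Hypercubes are antipodal, and hence they are cells. Taking $K=G$ and using
Lemma \ref{lem:cells}, we get:

\begin{corollary}\label{cor:vc}
Every set shattered by a partial cube $G$ is shattered by a cell of $G$. If
the set has at least two elements, then this cell is the gated hull of an
isometric cycle. In particular, $\vcd(G)$ is the largest VC-dimension of a
cell of $G$.
\end{corollary}

\begin{corollary}\label{cor:minor}
A partial cube $M$ is a cell if and only if every partial cube having $M$
as a pc-minor has a cell having $M$ as a pc-minor.
\end{corollary}

\begin{proof}
If $M=K|_Z$ is a cell, then Theorem \ref{thm:lift} gives a cell $H$ with
$M=(H\cap K)|_Z$. For the converse, apply the condition to $M$ itself: a
proper subgraph has too few vertices to have $M$ as a pc-minor.
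\end{proof}

We will also need the following form of the theorem. A \emph{$Z$-minimal}
subgraph of $G$ is an inclusion-minimal gated subgraph crossed by $Z$.

\begin{lemma}\label{lem:min}
Let $R$ be a $Z$-minimal subgraph of $G$. Every gated subgraph crossed by
$Z$ is crossed by $\Theta(R)$. In particular, all $Z$-minimal subgraphs are
parallel. If $G|_Z$ is a cell, then $R$ is a cell of $G$.
\end{lemma}

\begin{proof}
If $H$ is gated and crossed by $Z$, then so is $R\circ H\subseteq R$. Hence
$R\circ H=R$, and $\Theta(R)\subseteq\Theta(H)$ by Lemma
\ref{lem:gated}(iii). If $R|_Z=G|_Z$ is a cell, then by Theorem
\ref{thm:lift} some cell of $R$ is crossed by $Z$. This cell is gated in
$G$, so it equals $R$.
\end{proof}

\section{Parallel cells}

In an ample partial cube, parallel cubes are connected by geodesic
galleries of cubes, see \cite[Proposition 1]{CKP2}. We prove the
corresponding statement for cells and give two applications.

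\subsection{Galleries}
Two distinct parallel cells are \emph{consecutive} if no third parallel
cell lies between them.

\begin{proposition}\label{prop:consec}
Let $P=\gate_G(B)$ with $B$ antipodal, and let $P$ and $P'$ be consecutive.
Then $\gate_G(P\cup P')$ is a cell. More precisely, it is the gated hull of
an antipodal subgraph $B_1$ with
$\Theta(B_1)\cap\Theta(P)\subseteq\Theta(B)$.
\end{proposition}

\begin{proof}
Let $W$ be the set of classes separating $P$ from $P'$, and pick $e\in W$.
Let $B'=P'\circ B$ be the translate of $B$ in $P'$. The convex hull $K$ of
$B\cup B'$ has classes $\Theta(B)\cup W$. For $x\in K$ we have
$P\circ x\in G\cap Q(B)=B$. Therefore $K|_{\Theta(B)\cup\{e\}}$ is the
antipodal partial cube $B\sq K_2$. By Theorem \ref{thm:lift} applied to
$K$, there is an antipodal subgraph $B_1$ of $K$ such that $\gate_K(B_1)$
projects onto $B\sq K_2$. Since $B_1\subseteq K$, its classes are as
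required. Let $R=\gate_G(B_1)$.

By \eqref{eq:hull}, $e\in\Theta(R)$ and the gated subgraph $P\circ R$
contains $B$. Hence $P\circ R=P$, that is, $\Theta(P)\subseteq\Theta(R)$.
So $R\circ P$ and $R\circ P'$ are parallel to $P$, and they are separated
by $e$. On a class outside $\Theta(P)\cup W$, the subgraphs $P$, $P'$, and
$K$ have the same constant sign. As $R$ meets $K$, this is also the sign of
$R\circ P$ and $R\circ P'$. Thus these two subgraphs lie between $P$ and
$P'$, and so they are $P$ and $P'$. This shows $P\cup P'\subseteq R$. Since
$B_1\subseteq\conv(P\cup P')$, we conclude that $R=\gate_G(P\cup P')$.
\end{proof}

Induction on the distance now gives:

\begin{corollary}\label{cor:gallery}
Any two parallel cells $P$ and $P'$ are connected by a \emph{geodesic
gallery}, that is, by a sequence $P=P_0,\ldots,P_k=P'$ of parallel cells
such that $\sum_i d(P_{i-1},P_i)=d(P,P')$ and each
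$\gate_G(P_{i-1}\cup P_i)$ is a cell. In particular, an inclusion-maximal
cell is parallel only to itself.
\end{corollary}

\subsection{Cells and oriented matroids}
By \cite{KM}, a partial cube is the tope graph of an OM if and only if it
is antipodal and all its antipodal subgraphs are gated. Not every antipodal
partial cube is of this kind, but those that are suffice to generate all
cells.

\begin{theorem}\label{thm:om}
Every cell of a partial cube is the gated hull of a convex subgraph that is
the tope graph of an OM.
\end{theorem}

\begin{proof}
Let $A$ be an inclusion-minimal antipodal subgraph whose gated hull is the
given cell. By \eqref{eq:hull}, $\gate_A(B)\neq A$ for every antipodal
subgraph $B\subsetneq A$. Suppose that some antipodal subgraph $B$ of $A$
is not gated in $A$, and choose it so that $P=\gate_A(B)$ is as large as
possible. Since $P\ne A$, the antipodal image of $P$ in $A$ is parallel to
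$P$ and different from $P$. So $A$ has a cell $P'$ such that $P$ and $P'$
are consecutive. Proposition \ref{prop:consec} gives an antipodal subgraph
$B_1$ of $A$ with $\gate_A(B_1)\supsetneq P$. The classes in the nonempty
set $\Theta(P)\setminus\Theta(B)$ cross $\gate_A(B_1)$ but not $B_1$. Thus
$B_1$ is not gated in $A$, contrary to the choice of $B$.
\end{proof}

\subsection{Sample compression}
A \emph{sample} of $G$ is a vertex $s$ of a contraction $G|_S$. A
\emph{proper labeled compression scheme of size $k$} assigns to each sample
$s$ a subsample $s|_Y$ with $|Y|\le k$, in such a way that a vertex of $G$
extending $s$ can be reconstructed from $s|_Y$ alone. For ample partial
cubes, whose cells are cubes, the next result is due to Moran and Warmuth
\cite{MW}, and we adapt their use of maximal cubes. For COMs, the
VC-dimension is known to suffice \cite{CKP3}.

\begin{corollary}
If every cell of a partial cube $G$ has at most $k$ classes, then $G$ has a
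proper labeled compression scheme of size $k$.
\end{corollary}

\begin{proof}
Given $s\in G|_S$, choose a maximal cell $P$ of $G|_S$ containing $s$, and
a $\Theta(P)$-minimal subgraph $R$ of $G$. Since $G|_{\Theta(P)}$ is
isomorphic to $P$, Lemma \ref{lem:min} shows that $R$ is a cell. We keep
$s|_Y$, where $Y=S\cap\Theta(R)$. To reconstruct, take any $Y$-minimal
subgraph $R'$ and any $x\in R'$ with $x|_Y=s|_Y$. Such an $x$ exists by
Lemma \ref{lem:gated}(i).

As $\Theta(P)\subseteq Y$, the subgraph $R$ is also $Y$-minimal, so $R'$ is
parallel to $R$. Hence $R'|_S$ is a gated subgraph of $G|_S$ with classes
$Y$. It contains a cell parallel to $P$, which is $P$ itself by Corollary
\ref{cor:gallery}. So $s$ and $x|_S$ are vertices of $R'|_S$ that agree on
all its classes, whence $x|_S=s$.
\end{proof}

\section{The complex of cells}

Let $\Delta(G)$ be the order complex of the set of cells of $G$, ordered by
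inclusion. For a COM this is the barycentric subdivision of the cell
complex of \cite{BCK}. The following theorem is the counterpart, for
arbitrary partial cubes, of the contractibility results of
\cite[Section 11]{BCK} and \cite[Corollary 44]{CKP}.

\begin{theorem}\label{thm:contr}
For every partial cube $G$, the complex $\Delta(G)$ is contractible.
\end{theorem}

Like those papers, we use the gluing lemma \cite[Lemma 10.3]{Bj}: the union
of two contractible complexes with contractible intersection is
contractible. We also use the nerve theorem \cite[Theorem 10.6]{Bj}: if a
finite complex is covered by subcomplexes all of whose nonempty
intersections are contractible, then it is homotopy equivalent to the nerve
of the cover.

A \emph{gated cover} of $G$ is a finite family $\HH$ of gated subgraphs,
possibly with repetitions, such that every antipodal subgraph of $G$ lies
in a member of $\HH$. Then so does every cell. By Lemma
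\ref{lem:gated}(ii), the nonempty traces of the members of $\HH$ on a
convex subgraph $K$ form a gated cover of $K$. For $Z\subseteq U$, let
$\NN(\HH,Z)$ be the nerve of the family of those members of $\HH$ that are
crossed by $Z$. The induction has to treat these nerves together, in the
spirit of the study of left regular bands in \cite{MSS}.

\begin{proposition}\label{prop:nerve}
If $\HH$ is a gated cover of a partial cube $G$ and $G|_Z$ is a cell, then
$\NN(\HH,Z)$ is contractible.
\end{proposition}

\begin{proof}
We use induction on $|U\setminus Z|$. Let $P$ be a $Z$-minimal subgraph. By
Lemma \ref{lem:min}, $P$ is a cell and $\NN(\HH,Z)=\NN(\HH,\Theta(P))$. So
we may assume that $Z=\Theta(P)$. Some member of $\HH$ contains $P$, and
every member $H$ crossed by $Z$ contains the parallel cell $H\circ P$.
Therefore, if $P$ is parallel only to itself, then $\NN(\HH,Z)$ is a
nonempty simplex.

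Otherwise there are a class $e\notin Z$ and two cells $P^+\subseteq G^+_e$
and $P^-\subseteq G^-_e$ parallel to $P$. For a sign $\sigma$, let
$\NN^\sigma$ consist of the simplices of $\NN(\HH,Z)$ whose members have a
common vertex in $G^\sigma_e$. Clearly $\NN(\HH,Z)=\NN^+\cup\NN^-$.

If $H\in\HH$ is crossed by $Z$ and meets $G^\sigma_e$, then
$H\cap G^\sigma_e$ contains $H\circ P^\sigma$, so it is still crossed by
$Z$. Hence $\NN^\sigma=\NN(\HH^\sigma,Z)$, where $\HH^\sigma$ is the gated
cover induced on $G^\sigma_e$. The halfspace $G^\sigma_e$ has fewer classes
than $G$, and $G^\sigma_e|_Z=P|_Z$ is a cell. By induction, $\NN^+$ and
$\NN^-$ are contractible.

A simplex lies in $\NN^+\cap\NN^-$ if and only if the intersection of its
members is crossed by $e$. By Lemma \ref{lem:gated}(ii), this happens if
and only if each of its members is crossed by $e$. Thus
$\NN^+\cap\NN^-=\NN(\HH,Z\cup\{e\})$. Because of $P^+$ and $P^-$, the
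contraction $G|_{Z\cup\{e\}}$ is $P\sq K_2$, which is a cell by Lemma
\ref{lem:cells}. So $\NN^+\cap\NN^-$ is contractible by induction, and the
gluing lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contr}]
We use induction on the number of vertices. If $G$ is a cell, then
$\Delta(G)$ is a cone. Otherwise, let $\HH$ be the family of maximal cells
of $G$. The subcomplexes $\Delta(H)$, $H\in\HH$, cover $\Delta(G)$. An
intersection $\Delta(H_1)\cap\dots\cap\Delta(H_k)$ is empty if
$H_1\cap\dots\cap H_k$ is empty. If not, it equals
$\Delta(H_1\cap\dots\cap H_k)$ and is contractible by induction. By the
nerve theorem, $\Delta(G)$ is homotopy equivalent to
$\NN(\HH,\varnothing)$, which is contractible by Proposition
\ref{prop:nerve}.
\end{proof}

The next corollary may be compared with the fixed cube theorem for median
graphs \cite{BV}. Unlike that theorem, it concerns one automorphism at a
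time.

\begin{corollary}
Every automorphism of a partial cube maps some cell onto itself.
\end{corollary}

\begin{proof}
The automorphism acts simplicially on the contractible complex $\Delta(G)$.
By the Lefschetz fixed point theorem it stabilizes a chain of cells, and
hence each cell in that chain.
\end{proof}

Let $\delta(G)$ be the number of sets shattered by $G$ minus the number of
vertices of $G$. The sandwich lemma says that $\delta(G)\ge0$, and $G$ is
ample exactly when $\delta(G)=0$. This gap can be computed inside the
cells.

\begin{corollary}
Let $H_1,\ldots,H_m$ be the maximal cells of a partial cube $G$, and put
$H_J=\bigcap_{j\in J}H_j$. Then
$\delta(G)=\sum_J(-1)^{|J|-1}\delta(H_J)$, where $J$ ranges over the
nonempty index sets with $H_J\neq\varnothing$.
\end{corollary}

\begin{proof}
For the numbers of vertices this is ordinary inclusion--exclusion. Let $Y$
be shattered by $G$. By Lemma \ref{lem:gated}(i) and (ii), the sets $J$ for
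which $H_J$ is nonempty and shatters $Y$ are the simplices of
$\NN(\{H_1,\ldots,H_m\},Y)$. This complex has Euler characteristic 1 by
Proposition \ref{prop:nerve}, so $Y$ contributes exactly 1 to the sum.
\end{proof}

\section{Characterizations of two-dimensional partial cubes}

A \emph{full subdivision} is a complete graph with every edge subdivided
once, and a \emph{disk} is the region graph of a pseudoline arrangement.
Both are two-dimensional partial cubes \cite[Lemma 17 and Section 2.3]{CKP},
and even cycles are disks. The implication (ii)$\Rightarrow$(i) below is
\cite[Conjecture 46]{CKP}.

\begin{theorem}\label{thm:2d}
The following properties of a partial cube $G$ are equivalent:
\begin{itemize}
\item[(i)] $G$ has VC-dimension at most $2$;
\item[(ii)] all gated hulls of isometric cycles of $G$ are disks or full
subdivisions;
\item[(iii)] all gated hulls of isometric cycles of $G$ have VC-dimension
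at most $2$;
\item[(iv)] every cell of $G$ is a vertex, an edge, a cycle, or a full
subdivision.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is part of \cite[Theorem 45]{CKP}, and
(ii)$\Rightarrow$(iii) is clear. Each of (iii) and (iv) implies (i) by
Corollary \ref{cor:vc}.

The remaining implication (i)$\Rightarrow$(iv) can be read off from
\cite{CKP}. Let $B$ be an antipodal subgraph with at least two classes. As
in Lemma \ref{lem:cells}, $B$ is the convex hull of an isometric cycle $C$.
By \cite[Claim 29]{CKP}, only the vertices of $C$ have antipodes in $B$, so
$B=C$. Squares are always gated, and convex cycles of length at least 8 are
gated by \cite[Proposition 32]{CKP}. By \cite[Proposition 26]{CKP}, the
gated hull of an isometric 6-cycle is the cycle itself, a full subdivision,
or the 3-cube minus a vertex. The last case does not occur here, since that
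graph has no convex 6-cycle.
\end{proof}

\section{Final remarks}

We have seen that the cells of any partial cube carry its shattered sets,
are connected by galleries, and form a contractible complex. We close with
two limits of this theory.

First, one cannot dispense with gated hulls. It was observed after
\cite[Theorem 45]{CKP} that convex hulls cannot replace gated hulls in
condition (iii) of Theorem \ref{thm:2d}. For the antipodal subgraphs
themselves, the loss can be exponential.

\begin{proposition}\label{prop:gap}
For every sufficiently large $n$ there is a partial cube of VC-dimension at
least $n-1$ in which every antipodal subgraph has fewer than $4\log_2 n$
classes.
\end{proposition}

\begin{proof}
Mark the vertices of the $n$-cube independently with probability $n^{-2}$.
Let $C$ be the set of marked vertices with no other marked vertex within
distance 2, and let $G$ be the complement of $C$. If $x,y\in G$ are at
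distance at least 2, then $x$ has two neighbors in the cube that are closer
to $y$, and at most one of them is in $C$. So $G$ is a partial cube. It
meets every edge of the cube, so it shatters every set of size $n-1$.

Let $Q$ be a subcube of dimension $k\ge4\log_2n$, with antipodal map
$x\mapsto\bar x$. For $x\in Q$, let $E_x$ be the event that $x\in C$ and
$\bar x$ is unmarked. For $n\ge5$ its probability is at least $1/(3n^2)$.
Greedily choose at least $2^k/(2(k+1)^4)$ vertices of $Q$ such that any two
of them, $x$ and $y$, satisfy $d(x,y)\ge5$ and $d(x,\bar y)\ge3$. Their
events depend on disjoint sets of marks. So the probability that none of
them occurs is at most $\exp\bigl(-2^k/(6n^2(k+1)^4)\bigr)$, which is less
than $3^{-n}$ for large $n$. There are $3^n$ subcubes. Hence, for some
outcome, $G\cap Q$ is not invariant under $x\mapsto\bar x$ for any subcube
$Q$ of dimension at least $4\log_2n$.
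\end{proof}

Second, define the \emph{carrier} of a class to be the union of the cells
it crosses. The amalgamation theorems of \cite{BCK,CKP} rely on carriers
being isometric. This fails already in VC-dimension 3.

\begin{example}
Let $L$ be a path $t_-t_0t_+$, whose two edges have classes $g$ and $h$ in
this order. Let $C$ be the 6-cycle $\{0,1\}^3\setminus\{000,111\}$. Adding
the vertices $(000,t_-)$ and $(111,t_+)$ to $C\sq L$ gives a partial cube
$H$ of VC-dimension 3. The gated hull of the convex cycle $C\times\{t_0\}$
is crossed by $g$, since otherwise the gate of $(000,t_-)$ would be the
missing vertex $(000,t_0)$. Likewise it is crossed by $h$, so $H$ is a
cell. The path $\{100\}\times L$ is gated in $H$.

Take the grid $L\sq L'$, where $L'$ is a path $u_-u_0u_+$. Glue one copy of
$H$ to $L\times\{u_-\}$ and another to $L\times\{u_+\}$, each along
$\{100\}\times L$. The result is a partial cube in which the three pieces
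are gated. Any two classes of an antipodal subgraph form a shattered pair,
so every antipodal subgraph lies in one piece. The maximal cells are
therefore the two copies of $H$ and the four squares of the grid. The
carrier of $g$ contains $(t_+,u_-)$ and $(t_+,u_+)$, but not their only
common neighbor $(t_+,u_0)$.
\end{example}

By Corollary \ref{cor:vc}, a partial cube has VC-dimension at most 3
exactly when all its cells do. Classifying the cells of VC-dimension 3
would thus give an analogue of Theorem \ref{thm:2d} for the next class
proposed in \cite{CKP}. We also leave open whether the VC-dimension of a
partial cube is bounded by some function of the largest VC-dimension of its
antipodal subgraphs. By Proposition \ref{prop:gap}, such a function would
have to grow at least exponentially.

\end{document}
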